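# How Small Can an Intervention Be? Sample Complexity of Nonparametric Causal Discovery from Bounded Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to distinguish $A\to B$, $B\to A$ and hidden confounding when an experiment can move a continuous variable by at most $\rho$ from its natural value. The variables are $d$-dimensional, their mutual information exceeds $\epsilon$, and their joint density is bounded below and $\beta$-Hölder with $\beta\ge1$. We determine the minimax sample complexity up to constant factors, for every $d$ and every $\rho\in(0,1]$. It is governed by the Green's function of a random walk with step size $\rho$, and dimension two is critical. As a consequence, shifts that vanish with $\epsilon$ can be as efficient as full randomization, and we find the smallest such shifts. The lower bounds hold against adaptive experiments.

## 1. Introduction

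Two dependent variables $A$ and $B$ can have the same joint law under $A\to B$, under $B\to A$, and under $A\gets U\to B$ with $U$ hidden. Only an experiment separates these explanations. For smooth densities and mutual information above $\epsilon$, Jamshidi, Akbari and Kiyavash (2025) showed that $O(\epsilon^{-\max\{2,\,1+d/(2\beta)\}})$ samples suffice.

Their algorithm uses hard interventions, which bring many units to one common value, wherever those units started. For a dose, a price or a temperature, often only a small adjustment is permitted. This raises a question specific to continuous variables: how does the cost of causal discovery depend on how far we may move a variable?

A shift of size $\rho$ may change the law of the outcome by only $O(\rho^2\epsilon)$ in KL divergence. Inserting this separation into the bound above gives at least $\rho^{-4}\epsilon^{-2}$. We obtain a much smaller cost by using the fact that, under $A\to B$, the responses to small shifts are the increments of the conditional law of $B$. We integrate these increments by solving a discrete Poisson equation, and then correlate the result with a direct estimate of that law.

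**Contributions.** Put

$$
h=\epsilon^{1/(2\beta)},\qquad k=h^{-d},\qquad r=\max\{\rho,h\},\qquad
G=\begin{cases}1,&d=1,\\ \log(e/r),&d=2,\\ r^{2-d},&d\ge3.\end{cases}
\tag{1}
$$

(i) We identify the structure from $O\big(\epsilon^{-1}(\rho^{-2}+\rho^{-1}\sqrt{kG})\big)$ samples when a shift may depend on the natural value. Shifts chosen without seeing that value cost an additional $O(k/\epsilon)$.

(ii) We prove matching lower bounds, including the factor $\sqrt{\log(e/r)}$ in dimension two.

(iii) We find the smallest shift that matches full randomization, and show that these rates can fail for rough densities.

**Outline of the paper.** Section 2 defines the experiments, and Section 3 gives the test used throughout. Section 4 states the main theorem and presents the algorithm. Section 5 establishes the lower bounds. The remaining proofs are in Appendix A.

### 1.1 Related Work

Acharya et al. (2023) studied the three-structure problem on finite alphabets, and Jamshidi et al. (2025) treated continuous variables. Lungu et al. (2026) analyzed posterior concentration in bivariate linear Gaussian models. All three use hard interventions.

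**Shift interventions.** Díaz Muñoz and van der Laan (2012), Haneuse and Rotnitzky (2013), and Rothenhäusler and Yu (2019) estimate the effect of modifying a natural treatment value, with the causal direction given. Soft interventions were used for structure learning by Eberhardt and Scheines (2007), and shifts in linear models by Rothenhäusler et al. (2015). We know of no earlier nonparametric minimax rate for causal discovery in terms of the size of the shift.

**Testing and estimation on graphs.** Our histogram reduction and random-sign priors follow Ingster (1987) and Arias-Castro et al. (2018). Our test is a cross statistic of the kind studied by Kim and Ramdas (2024). Gerber and Polyanskiy (2024) showed how an accurate sample can compensate for an inaccurate one in a related testing problem. Recovery of node values from noisy edge differences, and its dependence on dimension, was studied by Barooah and Hespanha (2007). Like Jamshidi et al., we use the allocation scheme of Levin (1985). Proposition 12 borrows the idea of coupling perturbations of the design and the regression from Robins et al. (2009).

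## 2. Background

Let $\mathcal X=[0,1]^d$. Constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $d,\beta$ and the class parameters $\kappa,L$ introduced below.

**Definition 1 (Hölder norm).** With $s=\lceil\beta\rceil-1$, the norm $\|F\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $s$ and the $(\beta-s)$-Hölder seminorms of those of order $s$.

For $\ell$ a power of two, let $P_\ell$ be the $L^2$ projection onto functions constant on the grid cubes of side $1/\ell$. Let $\Phi_\ell(x)\in\mathbb R^{\ell^d}$ be $\ell^{d/2}$ times the indicator vector of the cube containing $x$. Its coordinates are an orthonormal basis of the range of $P_\ell$. We use a standard fact (Ingster, 1987; Arias-Castro et al., 2018).

**Lemma 2.** If $F$ is defined on a unit cube, then $\|P_\ell F\|_2\ge\frac12\|F\|_2-C\|F\|_{C^\beta}\,\ell^{-\beta}$.

### 2.1 Causal preliminaries

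A model consists of one of the three structures and a joint density $p$ on $\mathcal X^2$. Every $p$ is compatible with each structure; for confounding, take $U=(A,B)$. Write $f(a,b)=p(a,b)/p_A(a)$.

For each new unit the experimenter selects a target, say $A$. Its natural value $A\sim p_A$ is replaced by $A'\in\mathcal X$ with $|A'-A|_\infty\le\rho$, and $(A,A',B)$ is recorded. The structural equations give

$$
B\mid A,A'\ \sim\ \begin{cases}f(A',\cdot)&\text{if }A\to B,\\ f(A,\cdot)&\text{otherwise.}\end{cases}
\tag{2}
$$

Experiments on $B$ are symmetric. Choosing $A'=A$ yields an observational sample, and these count toward the total. All choices may be randomized and may depend on earlier units. We consider two kinds of experiment.

- An **informed** experiment chooses $A'$ after seeing $A$.
- A **blind** experiment chooses $\delta\in[-\rho,\rho]^d$ before seeing $A$. Then $A'=A+\delta$ if this point is in $\mathcal X$, and $A'=A$ otherwise.

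## 3. A Test Based on Two Estimates of One Signal

Let $\bar X$ and $\bar Y$ be independent averages of $n$ i.i.d. copies of random vectors $X$ and $Y$. Suppose $\operatorname{Cov}X\preceq C_0I$ and $\operatorname{Cov}Y\preceq C_0W$, with $C_0$ and $W$ known. The *cross test* rejects when

$$
\langle\bar X,\bar Y\rangle>10\sqrt V,\qquad V=C_0\langle\bar X,W\bar X\rangle/n .
$$

**Lemma 3.** If $\mathbb EY=0$, the test rejects with probability at most $0.01$. Suppose instead that $\mathbb EX$ and $\mathbb EY$ are both within $\|\theta\|/4$ of a vector $\theta$ with $\|\theta\|^2\ge y$. Then it rejects with probability at least $0.97$, provided

$$
n\ge C(C_0)\,\frac{1+\|W\|_{\rm op}+\sqrt{\operatorname{tr}W}}{y}.
$$

*Proof.* The first claim is Chebyshev's inequality conditional on $\bar X$. For the second, each of the following holds with probability at least $0.99$, by Chebyshev's or Markov's inequality:

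$$
\begin{aligned}
\langle\bar X,\bar Y\rangle&\ge\langle\bar X,\mathbb EY\rangle-10\sqrt V,\\
\langle\bar X,\mathbb EY\rangle&\ge\langle\mathbb EX,\mathbb EY\rangle-10\|\mathbb EY\|\sqrt{C_0/n},\\
V&\le100\big(C_0\|W\|_{\rm op}\|\mathbb EX\|^2/n+C_0^2\operatorname{tr}W/n^2\big).
\end{aligned}
$$

We have $\langle\mathbb EX,\mathbb EY\rangle\ge\frac7{16}\|\theta\|^2$. For the stated $n$, this exceeds $20\sqrt V+10\|\mathbb EY\|\sqrt{C_0/n}$. ∎

We apply the test to matrices, with the Frobenius inner product.

## 4. Determining Causal Relationships from Small Shifts

**Assumption 1.** For fixed $0<\kappa<1<L$, the density satisfies $p\ge\kappa$, $\|p\|_{C^\beta}\le L$ and $D_{\rm KL}(p\,\|\,p_Ap_B)>\epsilon$.

These are the positivity, smoothness and dependence conditions of Jamshidi et al., with the first two imposed on the joint density. Let $N_{\rm inf}$ and $N_{\rm blind}$ be the least numbers of units with which an informed or a blind procedure identifies the structure with probability at least $0.9$ in every such model.

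**Theorem 4.** Let $\beta\ge1$. There is $\epsilon_0>0$ such that, uniformly over $\epsilon\le\epsilon_0$ and $0<\rho\le1$,

$$
N_{\rm inf}\asymp\frac1\epsilon\left(\frac1{\rho^2}+\frac{\sqrt{kG}}{\rho}\right),
\qquad
N_{\rm blind}\asymp\frac1\epsilon\left(\frac1{\rho^2}+\frac{\sqrt{kG}}{\rho}+k\right),
$$

with $k$ and $G$ as in (1). The lower bounds hold for every $\beta>0$.

**Remark.** Consider random walk on a grid of mesh $\rho\ge h$ in $\mathcal X$. Its relaxation time is $t_{\rm rel}\asymp\rho^{-2}$, and its average hitting time is $t_{\rm hit}\asymp G/\rho^2$. Thus $N_{\rm inf}\asymp(t_{\rm rel}+\sqrt{k\,t_{\rm hit}})/\epsilon$. At $\rho=1$ all hard interventions are available, and this is Ingster's testing rate $\epsilon^{-1-d/(4\beta)}$.

By *full randomization* we mean replacing the target by an independent uniform point of $\mathcal X$.

**Corollary 5.** For $\beta\ge1$, full randomization has sample complexity $\Theta(\epsilon^{-1-d/(2\beta)})$. Blind shifts attain this order if and only if $\rho\gtrsim\rho_*$, where

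$$
\rho_*=\begin{cases}\epsilon^{1/(4\beta)},&d=1,\\ \epsilon^{1/(2\beta)}\sqrt{\log(1/\epsilon)},&d=2,\\ \epsilon^{1/(2\beta)},&d\ge3.\end{cases}
$$

To prove the upper bounds, we first locate the signal. Let $\bar f(b)=\int f(a,b)\,da$ and $f^\circ=f-\bar f$. Assumption 1 gives $\kappa\le p_A\le L$, $f\ge\kappa/L$ and $\|f\|_{C^\beta}\le C$. Mutual information is the minimum of $\mathbb E\,D_{\rm KL}(f(A,\cdot)\|q)$ over densities $q$. Since KL divergence is at most $\chi^2$ divergence,

$$
\epsilon<\mathbb E\,D_{\rm KL}(f(A,\cdot)\,\|\,\bar f)\le (L^2/\kappa)\|f^\circ\|_2^2 .
$$

Set $\epsilon_1=\kappa\epsilon/(32L^2)$. By Lemma 2 we can fix a power of two $\ell\asymp1/h$ for which $\|(P_\ell\otimes P_\ell)f^\circ\|_2^2\ge2\epsilon_1$.

Let $m$ be the power of two in $[2/\rho,4/\rho)$, and call the $K=m^d$ cubes of side $1/m$ *cells*. Put $m_0=\min\{m,\ell\}\asymp1/r$. By orthogonality, at least one of the following holds:

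$$
\|(P_{m_0}\otimes P_\ell)f^\circ\|_2^2\ge\epsilon_1,
\tag{3}
$$

$$
m<\ell\quad\text{and}\quad\|((P_\ell-P_m)\otimes P_\ell)f\|_2^2\ge\epsilon_1.
\tag{4}
$$

We give a test for each case. We will use the following consequences of (1):

$$
r^{-d}\le G/\rho^2,\qquad r^{-d}\le k,\qquad\text{and hence}\qquad r^{-d}\le\sqrt{kG}/\rho.
\tag{5}
$$

For a cell $v$, write $\pi_v=K\Pr(A\in v)\in[\kappa,L]$. Our blind tests draw $\delta$ uniformly from $[-2/m,2/m]^d$. If $A\in v$ and $v'$ is $v$ or an adjacent cell, then $A+\delta$ lands in $v'$ with probability $4^{-d}$. Given this event, it is uniform on $v'$, whatever the value of $A$.

### 4.1 Testing for $A\to B$ Between Cells

**Lemma 6.** There is a blind test using $O\big(\epsilon^{-1}(\rho^{-2}+\rho^{-1}\sqrt{kG})\big)$ units that rejects with probability at most $0.01$ if $A\not\to B$, and at least $0.96$ if $A\to B$ and (3) holds.

*Proof.* **Weights.** We first compute estimates $\hat\pi_v\in[\kappa,L]$ such that, with probability $0.99$, the errors $\zeta_v=\pi_v/\hat\pi_v-1$ satisfy

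$$
K^{-1}\sum_v\zeta_v^2\le c_1\epsilon
\tag{6}
$$

for a small constant $c_1$. This takes $O(r^{-d}/\epsilon)$ observations, which is within budget by (5).

Indeed, if $m\le\ell$, rescaled empirical frequencies from $n$ observations have average mean squared error at most $K/n$. If $m>\ell$, estimate $p_A$ by projection onto piecewise polynomials of degree less than $\beta$, on cubes of side about $ch$. The mean squared $L^2$ error is $O((ch)^{2\beta}+(ch)^{-d}/n)$, and averaging over cells does not increase it. In both cases, clip to $[\kappa,L]$ and apply Markov's inequality. We now condition on these estimates.

**Statistics.** Join cells that share a face, and orient each edge in the increasing coordinate direction. Let $D$ be the incidence matrix, so that $(Dx)_{(v,v')}=x_{v'}-x_v$. Let $\mathcal G$ be the pseudoinverse of the Laplacian $D^\top D$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the vectors that sum to zero and are constant on cubes of side $1/m_0$. Then

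$$
\Pi\mathcal GD^\top D=\Pi .
\tag{7}
$$

For a unit with $A\in v$, set $Z=4^d\sqrt K\,\hat\pi_v^{-1}\Phi_\ell(B)^\top$. Define two matrices whose unspecified rows are zero:

- $X^\circ$ has rows indexed by cells, and row $v$ is $\mathbf 1\{A+\delta\in v\}Z$.
- $Y^\circ$ has rows indexed by edges, and for each edge $(v,v')$ leaving $v$ the row is $(\mathbf 1\{A+\delta\in v'\}-\mathbf 1\{A+\delta\in v\})Z$.

Apply the cross test, on separate units, to

$$
X=\Pi X^\circ,\qquad Y=\Pi\mathcal GD^\top Y^\circ .
$$

**Covariances.** The conditional density of $B$ is bounded, $\Pr(A\in v)\le L/K$, and at most $d$ edges leave a cell. Hence $\mathbb E\langle T,X^\circ\rangle^2\le C\|T\|^2$ for every matrix $T$, and likewise for $Y^\circ$. Lemma 3 therefore applies with $W=(\Pi\mathcal G\Pi)\otimes I_{\ell^d}$.

The eigenvalues of the Laplacian are

$$
\sum_{j=1}^d4\sin^2\frac{\pi z_j}{2m}\ \ge\ \frac{4|z|_\infty^2}{m^2},\qquad z\in\{0,\dots,m-1\}^d .
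$$

Among any $i$ distinct nonzero indices $z$, one has $|z|_\infty\ge i^{1/d}/2$. So the $i$th largest eigenvalue of $\mathcal G$ is at most $m^2i^{-2/d}$. Since $\Pi$ has rank less than $m_0^d$, Ky Fan's principle gives

$$
\|W\|_{\rm op}\le m^2,\qquad \operatorname{tr}W\le\ell^dm^2\sum_{i\le m_0^d}i^{-2/d}\le CkG/\rho^2 .
\tag{8}
$$

**Means.** If $A\not\to B$, then $\delta$ is independent of $(A,B)$, so $\mathbb EY=0$ for any weights.

If $A\to B$, let $\Theta=\iint\Phi_m(a)\Phi_\ell(b)^\top f(a,b)\,da\,db$ and $\theta=\Pi\Theta$. Condition (3) says that $\|\theta\|^2\ge\epsilon_1$. By (2),

$$
(\mathbb EX^\circ)_v=(1+\zeta_v)\Theta_v,\qquad(\mathbb EY^\circ)_{(v,v')}=(1+\zeta_v)(\Theta_{v'}-\Theta_v).
$$

Boundedness of $f$ gives $\|\Theta_v\|\le C/\sqrt K$. Since $\beta\ge1$, the function $f$ is Lipschitz, so $\|\Theta_{v'}-\Theta_v\|\le C/(m\sqrt K)$. The factor $1/m$ cancels $\|\mathcal GD^\top\|_{\rm op}\le m$.

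By (6) and (7), both $\mathbb EX$ and $\mathbb EY$ are therefore within $C\sqrt{c_1\epsilon}\le\|\theta\|/4$ of $\theta$. Lemma 3 and (8) finish the proof. ∎

### 4.2 Testing for $A\to B$ Within Cells

**Lemma 7.** Let $m<\ell$. There is a blind test using $O(k/\epsilon)$ units and an informed test using $O(\sqrt{Kk}/\epsilon)$ units. Each rejects with probability at most $0.01$ if $A\not\to B$, and at least $0.97$ if $A\to B$ and (4) holds.

*Proof.* **Blind test.** Let $\Pi'$ act on $\mathbb R^{\ell^d}$ by subtracting the average within each cell. Let $X$ and $Y$ be independent copies of

$$
4^d\,\mathbf 1\{A+\delta\text{ is in the cell of }A\}\;\Pi'\Phi_\ell(A+\delta)\Phi_\ell(B)^\top .
$$

On the indicated event, $(A+\delta,B)$ has a bounded subdensity, so we can take $W=I$ in dimension $\ell^{2d}\asymp k^2$. The mean is zero if $A\not\to B$. If $A\to B$, it is the coefficient matrix of $((P_\ell-P_m)\otimes P_\ell)f$, with the rows in cell $v$ multiplied by $\pi_v\ge\kappa$. Apply Lemma 3.

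**Informed test.** A *design* consists of two independent uniform points $x_v^+,x_v^-$ in each cell $v$. Given a design, move a unit with $A\in v$ to $x_v^\sigma$, where $\sigma$ is a fresh fair sign. Let $X$ and $Y$ be independent copies of $\sigma\,\Phi_m(A)\Phi_{\ell'}(B)^\top$. Again $W=I$ is admissible, and the mean is zero if $A\not\to B$.

Put $S=K^{-1}\sum_v\|f(x_v^+,\cdot)-f(x_v^-,\cdot)\|_2^2$, which is at most $2L/\kappa$. If $A\to B$, Lemma 2 and the triangle inequality give

$$
\|\mathbb EX\|\ge\frac\kappa2\Big(\tfrac12\sqrt S-C\ell'^{-\beta}\Big).
$$

For $y\le 2L/\kappa$, take $\ell'\asymp y^{-1/(2\beta)}$ large enough. Lemma 3 then detects any design with $S\ge y$ using $O(\sqrt K\,y^{-1-d/(4\beta)})$ units.

Under (4), $\mathbb ES=2\|f-(P_m\otimes I)f\|_2^2\ge2\epsilon_1$. Let $y_j=2^{j-1}\epsilon_1$. Since $S\le\epsilon_1+\sum_{j\ge1}2^j\epsilon_1\mathbf 1\{S>y_j\}$ and $\sum_j 1/(2j^2)<1$, some $j$ satisfies $\Pr(S>y_j)\ge2^{-j}/(2j^2)$.

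For every $j$ with $y_j\le2L/\kappa$, draw $R_j=8j^22^j$ designs. Test each at level $y_j$, using a majority of $O(j)$ repetitions to reduce the error to $0.01\cdot2^{-j}/R_j$. Reject if any test rejects. The testing errors sum to at most $0.01$, and under (4) a suitable design is missed with probability at most $e^{-4}<0.02$. The number of units is at most

$$
C\sum_{j\ge1}j^32^j\sqrt K\,(2^j\epsilon)^{-1-d/(4\beta)}=O(\sqrt{Kk}/\epsilon).\qquad∎
$$

### 4.3 Complete Causal Discovery Algorithm

> **Algorithm 1.** *Input:* $\epsilon,\rho,\beta,\kappa,L$.
> 1. Run the test of Lemma 6. If $m<\ell$, also run the blind or informed test of Lemma 7. If a test rejects, return $A\to B$.
> 2. Repeat with $A$ and $B$ exchanged. If a test rejects, return $B\to A$.
> 3. Return $A\gets U\to B$.

**Error analysis.** An absent edge is reported with probability at most $0.02$, and a present edge is missed with probability at most $0.04$. The output is thus correct with probability at least $0.94$. When $m<\ell$ we have $K\asymp r^{-d}$, so $\sqrt{Kk}\le C\sqrt{kG}/\rho$ by (5). This proves the upper bounds in Theorem 4.

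## 5. Lower Bounds

In this section $\beta>0$ is arbitrary. Fix a procedure using $n$ units, and draw $p$ from a prior. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the transcript under confounding and under $A\to B$. It suffices to show $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. In both models an experiment on $B$ can be simulated from an observation, so we assume that every unit targets $A$.

Fix nonzero smooth functions $\phi$ and $\psi$, bounded by one in absolute value. Let $\phi$ have integral zero and support inside $(0,1)^d$, and let $\psi$ be supported in $[1/4,3/4]^d$. Set $\eta=C_1\sqrt\epsilon$ and $M=\lfloor1/(C_2h)\rfloor$.

Divide the range of $B$ into *bins* $j$ of side $1/M$, and the range of $A$ into *blocks* $Q$ of side $g\ge1/M$. Let $\phi_j$ and $\psi_Q$ be the copies of $\phi$ and $\psi$ translated and dilated to these cubes. Our densities are

$$
p(a,b)=1+\sum_{\alpha=(Q,j)}u_\alpha(a)\phi_j(b),\qquad u_\alpha=\eta\,\psi_Q\,\xi_\alpha .
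\tag{9}
$$

The $\xi_\alpha$ are i.i.d. from one of two symmetric priors.

- **Signs.** $\xi_\alpha$ is a fair sign. Put $\Delta=C\rho/g$.
- **Waves** ($d=2$). $\xi_\alpha(a)=\cos(\omega\cdot a+\vartheta)$, with an independent uniform phase $\vartheta$. The frequency has density $\nu(\omega)=(2\pi J|\omega|^2)^{-1}$ on $1/g\le|\omega|\le\Omega$, where $\Omega\le M$ and $J=\log(g\Omega)$. Put $\Delta=C\rho\Omega$.

In both cases $A$ is uniform, and a shift changes $u_\alpha$ by at most $\eta\Delta$. The wave prior spreads the dependence over about $J$ scales, which produces the logarithm.

**Lemma 8.** For suitable $C_1,C_2,\epsilon_0$, every density (9) satisfies Assumption 1. So does $1+\eta\psi(a)\phi(b)$.

Write $q=(g/M)^d$ and $s=nq\eta^2$. Let $\mathbb E_\alpha$ denote expectation in the confounded mixture with $u_\alpha$ replaced by zero. With $\Gamma_\alpha(x,y)$ the prior mean of $u_\alpha(x)u_\alpha(y)$, define

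$$
H_\alpha=\sum_{i<t\le n}\phi_j(B_i)\phi_j(B_t)\big[\Gamma_\alpha(A_i,A_t)-\Gamma_\alpha(A_i',A_t')\big].
$$

**Lemma 9.** Suppose that $s\le1$, and that $g=1$ or $g\ge4\rho$. Every informed procedure satisfies

$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_1)\le2\sum_\alpha\mathbb E_\alpha H_\alpha^2+Cn^2q\eta^4\Delta^2(\sqrt s+\eta),
\qquad
\sum_\alpha\mathbb E_\alpha H_\alpha^2\le Cn^2q\eta^4\Delta^2 .
$$

**Lemma 10.** For the wave prior with $g\ge4\rho$, $\Omega\le1/\rho$ and $J\ge1$,

$$
\sum_\alpha\mathbb E_\alpha H_\alpha^2\le \frac{Cn^2\eta^4\rho^2}{M^2J}.
$$

**Lemma 11.** Blind procedures, and procedures using full randomization, need at least $ck/\epsilon$ units.

**Proof of the lower bounds in Theorem 4.** For the single density $1+\eta\psi(a)\phi(b)$, each unit contributes at most $C\rho^2\eta^2$ to the KL divergence. The chain rule and Pinsker's inequality give $N_{\rm inf}\ge c/(\rho^2\epsilon)$.

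This also covers the second term unless $\rho^{-2}\le kG$, which we now assume. Let $n\le c_2\sqrt{kG}/(\rho\epsilon)$ with $c_2$ small. Then $n\epsilon\le c_2kG$, so $s\le Cc_2Gg^d$. Each choice below has $Gg^d\le C$, and hence $s\le1$. We claim that

$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_1)\le \frac{Cn^2\epsilon^2\rho^2}{kG}\le Cc_2^2 .
\tag{10}
$$

For signs, Lemma 9 bounds the divergence by $Cn^2\epsilon^2\rho^2g^{d-2}/k$. This proves (10) in two cases.

- If $d=1$, or if $d=2$ and $r$ exceeds a small constant $r_0$, take $g=1$.
- If $d\ge3$, take $1/g=\max\{1,\min\{M,\lfloor1/(4\rho)\rfloor\}\}$, so that $g\asymp r$.

If $d=2$ and $r\le r_0$, use waves with

$$
\Omega=\min\{M,1/\rho\}\asymp1/r,\qquad 1/g=\lfloor\Omega^{1-\gamma}\rfloor,\qquad\gamma=\min\{\beta,1\}/4 .
$$

For small $r_0$ we have $g\ge4\rho$ and $1\le J\asymp G$, so Lemma 10 bounds the main term in Lemma 9 as required. Since $\eta\le Cr^\beta$, the remaining term is at most $Cn^2\epsilon^2\rho^2/k$ times

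$$
(g\Omega)^2(g\sqrt G+\eta)\le C\big(r^{1-3\gamma}\sqrt G+r^{\beta-2\gamma}\big)\le C/G .
$$

This proves (10), and Pinsker's inequality gives the bound on $N_{\rm inf}$. The bound on $N_{\rm blind}\ge N_{\rm inf}$ follows with Lemma 11. ∎

Some restriction on $\beta$ in the upper bounds is necessary. For fixed $\epsilon$, the rates in Theorem 4 are $O(\rho^{-2})$. The next result rules this out when $\beta\le1/2$ and $d\ge5$.

**Proposition 12.** If $\beta\le1/2$, then $N_{\rm inf}\ge c\rho^{-d/2}$ for all sufficiently small $\epsilon$ and $\rho$.

## 6. Conclusion

We determined how the sample complexity of bivariate causal discovery depends on the permitted size of an intervention. Responses to small shifts must be integrated across the range of the cause, and the cost of doing so is a truncated trace of a Green's function. For blind experiments, independent uniform shifts already attain the optimal rate. We have not determined the rates for $\beta<1$, nor for models in which an edge and a confounder occur together.

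## References

- J. Acharya, S. Bhadane, A. Bhattacharyya, S. Kandasamy and Z. Sun. Sample complexity of distinguishing cause from effect. *AISTATS*, 2023.
- E. Arias-Castro, B. Pelletier and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametric Statistics*, 2018.
- P. Barooah and J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007.
- I. Díaz Muñoz and M. van der Laan. Population intervention causal effects based on stochastic interventions. *Biometrics*, 2012.
- F. Eberhardt and R. Scheines. Interventions and causal inference. *Philosophy of Science*, 2007.
- P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Trans. Information Theory*, 2024.
- S. Haneuse and A. Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 2013.
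- Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.
- F. Jamshidi, S. Akbari and N. Kiyavash. Sample complexity of nonparametric closeness testing for continuous distributions and its application to causal discovery with hidden confounding. *CLeaR*, 2025.
- I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.
- L. Levin. One-way functions and pseudorandom generators. *STOC*, 1985.
- V. Lungu, A. Dhir, M. van der Wilk and I. Kontoyiannis. The relative value of interventional and observational samples in Bayesian causal linear Gaussian models. arXiv:2603.26460, 2026.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic J. Statistics*, 2009.
- D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.
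- D. Rothenhäusler and B. Yu. Incremental causal effects. arXiv:1907.13258, 2019.

## Appendix A. Omitted Proofs

### Proof of Lemma 2

Polynomials of degree less than $\beta$ form a finite-dimensional space. So for some power of two $\ell_0$, they all satisfy $\|T-P_{\ell_0}T\|_2\le\|T\|_2/2$ on the unit cube. For $\ell\ge\ell_0$, let $T$ be the piecewise Taylor approximation of $F$ on cubes of side $\ell_0/\ell$. Scaling gives $\|P_\ell T\|_2\ge\|T\|_2/2$, while $\|F-T\|_2\le C\|F\|_{C^\beta}\ell^{-\beta}$. The triangle inequality gives the claim. For $\ell<\ell_0$, enlarge $C$. ∎

### Proof of Corollary 5

Under full randomization, use $\Pi'\Phi_\ell(A')\Phi_\ell(B)^\top$ in the cross test, where $\Pi'$ subtracts the overall average. Its mean is zero if $A\not\to B$, and is the coefficient matrix of $(P_\ell\otimes P_\ell)f^\circ$ otherwise. So $O(k/\epsilon)$ units suffice, which matches Lemma 11.

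Since $G\ge1$, Theorem 4 shows that $N_{\rm blind}=O(k/\epsilon)$ exactly when $G/\rho^2=O(k)$. By (1), this is equivalent to $\rho\gtrsim\rho_*$. ∎

### Proof of Lemma 8

The summands in (9) have disjoint supports, and their derivatives of order $i$ are $O(\eta M^i)$. Hence $\|p-1\|_{C^\beta}\le C\eta M^\beta\le CC_1C_2^{-\beta}$.

Both priors satisfy $\int u_\alpha^2\ge c\eta^2g^d$. For waves, this follows from

$$
2\int\psi(x)^2\cos^2(z\cdot x+\vartheta)\,dx\ge\int\psi^2-\Big|\int\psi(x)^2e^{iz\cdot x}dx\Big| .
$$

The right side is continuous, is positive for $z\ne0$, and tends to $\int\psi^2$ at infinity. It is thus bounded below on $|z|\ge1$.

The function $\sum_Qu_{(Q,j)}$ is supported on a set of volume at most $1/2$, so its variance is at least half its second moment. Therefore $\|p-p_Ap_B\|_2^2\ge c\eta^2$. Once $p\le L$, we obtain

$$
D_{\rm KL}(p\|p_Ap_B)\ge\|\sqrt p-\sqrt{p_Ap_B}\|_2^2\ge c\eta^2/(4L).
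$$

Choose $C_1$ large, then $C_2$ large, and then $\epsilon_0$ small enough that $\eta\le1/2$ and $M\ge1$. The last density in the lemma is the same construction with one block and one bin. ∎

### Proof of Lemma 9

**Factorization.** At each point at most one summand in (9) is nonzero. Relative to the transcript law for $p\equiv1$, the densities of $\mathbb P_0$ and $\mathbb P_1$ are therefore $\prod_\alpha\Lambda_\alpha$ and $\prod_\alpha\Lambda'_\alpha$. Here

$$
\Lambda_\alpha=\mathbb E_{u_\alpha}\prod_t\big(1+u_\alpha(A_t)\phi_j(B_t)\big),
$$

and $\Lambda'_\alpha$ has $A'_t$ in place of $A_t$. The procedure's own probabilities cancel in these ratios. It follows that

$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_1)=\sum_\alpha\mathbb E_\alpha\Big[\Lambda_\alpha\log\frac{\Lambda_\alpha}{\Lambda'_\alpha}\Big].
\tag{11}
$$

Fix $\alpha=(Q,j)$, work under $\mathbb E_\alpha$, and drop the subscript. Call unit $t$ a *hit* if $A_t\in Q$ and $B_t$ is in bin $j$. By the condition on $g$, $u(A'_t)\ne0$ forces $A_t\in Q$. So only hits contribute to $\Lambda$ or $\Lambda'$.

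Given the past, $A_t\in Q$ and $A'_t$, the density of $B_t$ on bin $j$ equals one. Each unit is therefore a hit with probability $q$, independently of the past. Condition on all hit indicators, and let $N\sim\mathrm{Bin}(n,q)$ be their sum. At a hit, $B_t$ is still uniform on bin $j$ given the past, $A_t$ and $A_t'$.

For fixed $u$, the variables $x_t=u(A_t)\phi_j(B_t)$ and $x'_t=u(A'_t)\phi_j(B_t)$, indexed by hits, are thus martingale differences. They satisfy $|x_t|,|x'_t|\le\eta$ and $|x_t-x'_t|\le\eta\Delta$. In particular $\mathbb E\Lambda=\mathbb E\Lambda'=1$. By $\log z\le z-1$, the summand in (11) is at most $\mathbb E[(\Lambda-\Lambda')^2/\Lambda']$.

**Conditional moments.** If $\mathbb E[Y\mid X]=0$, then

$$
\mathbb E(X+Y)^4\le\mathbb EX^4+8\,\mathbb EX^2Y^2+3\,\mathbb EY^4\le\big(\|X\|_4^2+4\|Y\|_4^2\big)^2 .
$$

Consider martingale differences $y_t^{(i)}$ for one filtration, with $|y_t^{(i)}|\le b_i$. Induction with this inequality gives

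$$
\Big\|\sum_{t_1<\dots<t_l}y^{(1)}_{t_1}\cdots y^{(l)}_{t_l}\Big\|_4^2\le\binom Nl\prod_{i=1}^l4b_i^2 .
\tag{12}
$$

Let $e_l$ and $e_l'$ be the elementary symmetric polynomials in $(x_t)$ and $(x_t')$, and put $\sigma=2\eta\sqrt N$. Applying (12), and replacing one factor at a time for the difference, we get

$$
\|e'_l\|_4\le\sigma^l/\sqrt{l!},\qquad\|e_l-e'_l\|_4\le l\Delta\sigma^l/\sqrt{l!}.
$$

Now $\Lambda-\Lambda'=\sum_{l\ge1}\mathbb E_u(e_l-e_l')$. The term $l=1$ vanishes by symmetry of the prior, and the term $l=2$ is $H$. Summing over $l$ with Cauchy–Schwarz gives

$$
\|\Lambda-\Lambda'-H\|_4\le C\Delta\sigma^3e^{\sigma^2},\quad
\|\Lambda-\Lambda'\|_4\le C\Delta\sigma^2e^{\sigma^2},\quad
\|1-\Lambda'\|_4\le C\sigma e^{\sigma^2}.
$$

Jensen's inequality in $u$, together with $(1+x)^{-4}\le1-4x+Cx^2$ for $|x|\le1/2$, gives $\|1/\Lambda'\|_4\le e^{C\sigma^2}$. Write $1/\Lambda'=1+(1-\Lambda')/\Lambda'$ and apply Hölder's inequality. Since $\Lambda=\Lambda'=1$ when $N\le1$, we obtain, conditionally on the hits,

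$$
\mathbb E\frac{(\Lambda-\Lambda')^2}{\Lambda'}\le2\,\mathbb EH^2+C\Delta^2\sigma^5e^{C\sigma^2}\mathbf 1\{N\ge2\}.
\tag{13}
$$

**Averaging.** For $N\ge2$ we have $N^2\le2N(N-1)$. For any function $F$,

$$
\mathbb E[N(N-1)F(N)]=n(n-1)q^2\,\mathbb EF(\tilde N+2),\qquad\tilde N\sim\mathrm{Bin}(n-2,q).
$$

Moreover $\mathbb E\,\eta^2(\tilde N+2)\le s+2\eta^2$, and $\mathbb Ee^{C\eta^2\tilde N}\le e^{C's}$. By Cauchy–Schwarz, the last term in (13) has mean at most $C\Delta^2s^2(\sqrt s+\eta)$. Also, (12) gives $\mathbb EH^2\le C\Delta^2\eta^4\,\mathbb E[N(N-1)]\le C\Delta^2s^2$. Summing over the $1/q$ indices $\alpha$ proves both claims. ∎

### Proof of Lemma 10

Fix $\alpha=(Q,j)$. The covariance is $\Gamma(x,y)=\frac12\eta^2\psi_Q(x)\psi_Q(y)R(x-y)$, where $R$ is the Fourier transform of $\nu$. For multi-indices $e\ne0$, Plancherel's identity gives

$$
\|R\|_2^2\le Cg^2/J^2,\qquad\|\partial^eR\|_2^2\le C\Omega^{2|e|-2}\int|\omega|^2\nu(\omega)^2d\omega\le C\Omega^{2|e|-2}/J .
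$$

Both $\Omega$ and $1/g$ are at most $1/\rho$. By Leibniz's rule, every derivative in $(x,y)$ of order $1\le|e|\le3$ satisfies

$$
\sup_x\|\partial^e\Gamma(x,\cdot)\|_2^2\le C\eta^4\rho^{2-2|e|}/J .
\tag{14}
$$

To handle adaptivity, we bound all permitted shifts at once. Define a Hilbert norm on functions on $\mathbb R^2$ by $\|F\|_*^2=\sum_{e\in\{0,1\}^2}\rho^{2|e|}\|\partial^eF\|_2^2$. On an interval $I$,

$$
\sup_IF^2\le\frac2{|I|}\int_IF^2+2|I|\int_I(F')^2 .
$$

Using this in each coordinate and integrating yields

$$
\int\sup_{|\delta|_\infty\le\rho}F(y+\delta)^2\,dy\le C\|F\|_*^2 .
\tag{15}
$$

For fixed $t$, let

$$
F_0(y)=\sum_{i<t}\phi_j(B_i)\Gamma(A_i,y),\qquad F_1(y)=\sum_{i<t}\phi_j(B_i)\Gamma(A'_i,y).
$$

Under $\mathbb E_\alpha$, the summands are martingale differences that vanish except at hits. Orthogonality, (14) and $|A_i'-A_i|_\infty\le\rho$ give

$$
\rho^2\,\mathbb E\|\nabla F_0\|_*^2+\mathbb E\|F_0-F_1\|_*^2\le Cnq\eta^4\rho^2/J .
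\tag{16}
$$

The $t$th martingale increment of $H$ is $\phi_j(B_t)[F_0(A_t)-F_1(A'_t)]$. The bracket is at most

$$
2\rho\sup_{|\delta|_\infty\le\rho}|\nabla F_0(A_t+\delta)|+\sup_{|\delta|_\infty\le\rho}|(F_0-F_1)(A_t+\delta)|
$$

in absolute value. The variable $A_t$ is uniform and independent of the past. Given the past, $A_t$ and $A_t'$, the outcome $B_t$ falls in bin $j$ with probability $M^{-2}$.

By (15) and (16), the increment has second moment at most $CM^{-2}nq\eta^4\rho^2/J$. Sum over the $n$ increments and the $1/q$ indices $\alpha$. ∎

### Proof of Lemma 11

Use signs with $g=1/M$, and let $\mathbb Q$ be the transcript law for $p\equiv1$. For these procedures, $A'_t$ has density at most $2$ given the past. As in (11),

$$
D_{\rm KL}(\mathbb P_1\|\mathbb Q)=\sum_\alpha\mathbb E'_\alpha[\Lambda'_\alpha\log\Lambda'_\alpha]\le\sum_\alpha\big(\mathbb E'_\alpha(\Lambda'_\alpha)^2-1\big),
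$$

where $\mathbb E'_\alpha$ refers to the causal mixture with $u_\alpha=0$. Under this law, $x_t=\eta\psi_Q(A_t')\phi_j(B_t)$ is a martingale difference with conditional variance at most $\tau=2\eta^2M^{-2d}$.

Let $E_t$ and $O_t$ be the half-sum and half-difference of the two products $\prod_{i\le t}(1\pm x_i)$. Then $\Lambda'_\alpha=E_n$, and

$$
E_t=E_{t-1}+x_tO_{t-1},\qquad O_t=O_{t-1}+x_tE_{t-1}.
$$

Induction gives $\mathbb E_\alpha'E_n^2\le\frac12[(1+\tau)^n+(1-\tau)^n]\le\cosh(n\tau)$. For $n\le ck/\epsilon$, it follows that

$$
D_{\rm KL}(\mathbb P_1\|\mathbb Q)\le M^{2d}(\cosh(n\tau)-1)\le Cc^2 .
$$

The same argument with $A_t$ in place of $A_t'$ applies to $\mathbb P_0$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### Proof of Proposition 12

Let $w$ be smooth and supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}w(x-z)=1$. Let $\chi$ be smooth and supported in $[-3,3]^d$, with $\chi(x)=x_1$ on $[-2,2]^d$. For signs $\xi_z$ and a small constant $\lambda$, set

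$$
\tilde p(a)=1+\lambda\sqrt\rho\sum_z\xi_zw(a/\rho-z),\qquad
f(a,b)=1+\Big(\lambda^2a_1-\lambda\sqrt\rho\sum_z\xi_z\chi(a/\rho-z)\Big)\phi(b).
$$

Let $p=\tilde pf/Z_\xi$, where $Z_\xi=\int_{\mathcal X}\tilde p$. Since $\beta\le1/2$, we have $\|p-1\|_{C^\beta}\le C\lambda$. For small $\rho$, the linear term makes the mutual information at least $c\lambda^4$. So Assumption 1 holds for small $\epsilon$.

If the signs are independent and fair, and $|a'-a|_\infty\le\rho$, then

$$
\mathbb E_\xi[\tilde p(a)f(a',b)]=1+\lambda^2\rho\,\phi(b)\sum_zz_1\,w(a/\rho-z).
\tag{17}
$$

The right side does not depend on $a'$.

Give the sign vector the prior with weights proportional to $Z_\xi^n$. Apart from factors common to both models, the densities of $\mathbb P_0$ and $\mathbb P_1$ are

$$
\mathbb E_\xi\prod_t\tilde p(A_t)f(A_t,B_t)\qquad\text{and}\qquad\mathbb E_\xi\prod_t\tilde p(A_t)f(A'_t,B_t),
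$$

with the expectations taken over fair signs. If the $A_t$ are pairwise more than $8\rho$ apart in the sup norm, different units involve disjoint sets of signs. The expectations then factorize, and they agree by (17).

The complementary event has probability at most $Cn^2\rho^d$ under either law. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le Cn^2\rho^d$, which is at most $1/2$ for $n\le c\rho^{-d/2}$. ∎
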